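\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\avg}{\operatorname{avg}}

\title{Distribution-free Precision Matrix Estimation with a Known Graphical Structure: the Minimax Rate under Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeros of a precision matrix mark the pairs of variables with no partial correlation, whatever the distribution of the data. We ask how much is gained by knowing these zeros when the data are not Gaussian. Suppose that each of the $p$ columns has at most $s_0$ nonzero entries at known positions, that the eigenvalues are bounded above and below, and that sparse linear combinations of the variables have bounded kurtosis. For $p\ge s_0^3$, we show that the minimax spectral norm rate on the least favorable graph is $\sqrt{s_0\log p/n}$. A likelihood-free estimator attains this rate on every graph once $n$ exceeds $s_0$ by logarithmic factors. Without any eigenvalue condition, the relative error obeys the same bound up to a factor $(\log\log p)^2$. No estimator attains the additive rate $\sqrt{(s_0+\log p)/n}$ on all graphs, even if every linear combination has bounded kurtosis. We also show that the column-wise plug-in estimator and the constrained Gaussian maximum likelihood estimator can both miss the optimal rate by a power of $s_0$.
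\end{abstract}

\section{Introduction}

Discriminant analysis, tests for mean vectors and many other procedures depend on the precision matrix $\Omega=\Sigma^{-1}$ through its quadratic forms. The spectral norm controls all of these forms at once, so it is a natural loss for estimating $\Omega$. When the dimension $p$ exceeds the sample size $n$, some structure is needed. If each column of $\Omega$ has at most $s_0$ nonzero entries at unknown positions, the minimax rate is $s_0\sqrt{\log p/n}$ under the usual regularity conditions (Cai, Liu and Zhou, 2016). Consistency then requires a sample size quadratic in $s_0$.

In applications such as genomics and spatial statistics, the positions of the nonzero entries are often supplied by a known graph. The classical estimator maximizes the Gaussian likelihood under this constraint (Hastie et al., 2009, Section 17.3.1; Zhou et al., 2011). Le and Zhong (2021) studied an explicit alternative, which recovers each column by inverting the sample covariance matrix of one neighborhood. The same local inversion appears in Wiesel and Hero (2012) and Meng et al.\ (2014). For Gaussian data with $s_0=o(\sqrt n)$, the bounds of Le and Zhong give the rate $s_0\sqrt{\log p/n}$, the same as for an unknown graph, although their simulations show a clear gain. They also stress that their construction uses no likelihood and should be suited to nonparametric models. This raises the question studied here: what is the graph worth when nothing but a moment condition is known about the distribution?

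Better rates are known for Gaussian data on graphs with a simple geometry. Hu and Negahban (2017) obtained a stochastic error of order $\sqrt{(s_0+\log p)/n}$ for bands. Chen and Sanz-Alonso (2024) treated lattices, with a polylogarithmic dependence on the condition number. Both arguments cover the graph by blocks with bounded overlap, which is impossible for a general graph. For a known pattern in the \emph{covariance} matrix the problem is linear, and rates with $\sqrt{s_0}$ hold for every pattern (Levina and Vershynin, 2012; Chen, Gittens and Tropp, 2012), also under four moments (Minsker and Wei, 2020). Chang and Kuchibhotla (2026) estimate a single bilinear form of an unstructured precision matrix at the root-$n$ rate under four moments, in nearly proportional dimension. For the whole precision matrix, an arbitrary graph and non-Gaussian data, we know of no published bound whose dependence on $s_0$ is better than linear.

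This paper shows that the distribution-free rate is $\sqrt{s_0\log p/n}$. The upper bound holds on every graph, needs only fourth moments, and applies when $n$ is nearly linear in $s_0$. It uses zero partial correlations and no conditional independence. The matching lower bound shows that $\log p$ has to multiply $s_0$. A multiplicative logarithm remains necessary when the kurtosis is bounded in all directions. Finally, a new estimator is needed: on bounded, well-conditioned data the two existing estimators can have error of order at least $s_0^{3/4}/\sqrt n$.

Section 2 sets the notation and constructs the estimators. Section 3 gives the upper and lower bounds. Section 4 examines the two existing estimators, and Section 5 concludes. The Appendix contains the supporting lemmas and the remaining proofs.

\section{Distribution-free estimators with a known structure}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c$ and $C$ denote positive constants that may change between occurrences.

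Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^p$, $p\ge2$, with mean $\mu$, covariance matrix $\Sigma\succ0$ and precision matrix $\Omega=(\omega_{ij})=(w_1,\dots,w_p)$. The graph is given by a symmetric $0$--$1$ matrix $A$ with unit diagonal and at most $s_0$ ones in each column. Let $\cS$ be the space of symmetric matrices $M$ with $A\circ M=M$. We assume throughout that $\Omega\in\cS$.

Following Le and Zhong (2021), let $B_i$ be the matrix whose columns are the coordinate vectors $e_j$ with $a_{ij}=1$. Put $\Sigma_i=B_i^\top\Sigma B_i$, $f_i=B_i^\top e_i$ and $w_{i1}=B_i^\top w_i$. Since $\Sigma w_i=e_i$,
\begin{equation}\label{local}
w_i=B_iw_{i1},\qquad w_{i1}=\Sigma_i^{-1}f_i,\qquad \omega_{ii}\le\|\Sigma_i^{-1}\|\le\|\Omega\|.
\end{equation}
Their plug-in estimator replaces $\Sigma_i$ by its sample version. We will also use
\begin{equation}\label{overlap}
\sum_{i=1}^p\|B_i^\top v\|^2\le s_0\|v\|^2\qquad (v\in\mathbb R^p).
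\end{equation}

The construction rests on the following observation. Suppose that each fixed linear combination of each $w_i$ can be estimated with error $O(m^{-1/2})$, and place these estimators in the rows of a matrix $Y$. By \eqref{overlap}, $\|(Y-\Omega)v\|$ is $O(\sqrt{s_0/m})$ for each \emph{fixed} unit vector $v$. The spectral norm of $Y-\Omega$ can be much larger, because the errors of different rows may line up. However, $\Omega$ is symmetric, so $u^\top\Omega v$ can be estimated by either $u^\top Yv$ or $v^\top Yu$. We learn from the data which one to use.

The inputs are a kurtosis bound $\kappa\ge3$ and an error probability $\alpha\in(0,1/2]$. To remove the mean, we work with $Z_k=(X_{2k}-X_{2k-1})/\sqrt2$. These vectors are split into four parts of size $n_0=\lfloor n/8\rfloor$. Set $\beta=\alpha/15$ and
\[
L=\lceil\log_2p\rceil,\quad \Lambda=1+\lceil\log_2(L+1)\rceil,\quad
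T=\lceil(480\Lambda)^2\log(p/\beta)\rceil,\quad m=\Big\lfloor\frac{n_0}{2\cdot10^4\kappa T}\Big\rfloor .
\]
Thus $\Lambda$ is of order $\log\log p$. Parts 2 and 4 are each divided into $2T$ blocks of size $\lfloor n_0/(2T)\rfloor$. If a matrix to be inverted below is singular, the output is zero.

\medskip\noindent\textit{Step 1: local preconditioners.} For each $i$, let $z_k=B_i^\top Z_k$ run over Part 1, and define
\[
\Phi_i(V)=\frac1{n_0}\sum_k\min\Big\{1,\frac{4\kappa s_0}{z_k^\top V^{-1}z_k}\Big\}z_kz_k^\top .
\]
Apply $\Phi_i$ to $n_0^{-1}\sum_kz_kz_k^\top$ a total of $\lceil\log_2(p^2/\beta)\rceil$ times, and let $V_i$ be four times the result. This is the fixed-point iteration for an M-estimator of scatter (Maronna, 1976).

\medskip\noindent\textit{Step 2: column estimators from one block.} Let $R=\lceil6\log(em)\rceil$. Take from the block disjoint groups of sizes
\[
m_k=\big\lceil\max\{576\kappa s_0,\ (11/12)^{R-k}m\}\big\rceil,\qquad k=1,\dots,R,
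\]
and let $S^{(k)}$ be the average of $ZZ^\top$ over group $k$. For each $i$, start from $x^{(0)}=0$ and run the Richardson iteration
\[
x^{(k)}=x^{(k-1)}+V_i^{-1}\big(f_i-B_i^\top S^{(k)}B_i\,x^{(k-1)}\big).
\]
Put $\tilde w_i=B_ix^{(R)}$, and let $Y$ be the matrix with rows $\tilde w_1^\top,\dots,\tilde w_p^\top$.

\medskip\noindent\textit{Step 3: aggregation.} This step takes matrices $Y_1,Y_1',\dots,Y_T,Y_T'$ and a scale $\delta>0$. For $\rho\succeq0$ with unit trace, let $P_j$ be its spectral projection for the interval $(2^{-j-1},2^{-j}]$ if $0\le j<L$, and for $[0,2^{-L}]$ if $j=L$. Define the triangular truncation
\[
\cU_\rho(M)=\sum_{k>j}P_kMP_j+\frac12\sum_jP_jMP_j .
\]
Let $\tau=480\Lambda^2\delta$ and $\psi(M)=MM^\top(MM^\top+\tau^2I)^{-1}$. For $t=1,\dots,T$, set
\[
\rho_t=\frac{\exp(\sum_{r<t}Q_r)}{\tr\exp(\sum_{r<t}Q_r)},\qquad \cU_t=\cU_{\rho_t},\qquad Q_t=\psi\{\cU_t(Y_t-Y_t')\}.
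\]
These are matrix multiplicative weights (Arora and Kale, 2007). Next let $\chi_s(M)=M(I+M^\top M/s^2)^{-1}$, $J=\lceil\log_2(p/\beta)\rceil$ and $r_j=90\Lambda\delta\,2^{J-j}$. Starting from $K_0=(Y_1+Y_1^\top)/2$, iterate
\[
K_{j+1}=K_j+\frac1T\sum_{t=1}^T(M_{tj}+M_{tj}^\top),\qquad M_{tj}=\chi_{32\Lambda^2r_j}\{\cU_t(Y_t-K_j)\}.
\]
The aggregate is $K_J$.

\medskip
Apply Step 2 to the $2T$ blocks of Part 2, and aggregate the results with
\[
\delta=600\max_i\|V_i^{-1}\|\sqrt{\kappa s_0/m}.
\]
The \emph{pilot estimator} $\tilde\Omega$ is a positive semidefinite element of $\cS$ closest to this aggregate in spectral norm. We then correct it by means of the following identity.

\begin{lemma}\label{identity}
If $K\in\cS$ and $D=K-\Omega$, then $\Omega=2K-A\circ(K\Sigma K)+A\circ(D\Sigma D)$.
\end{lemma}

\begin{proof}
Expand $D\Sigma D=K\Sigma K-2K+\Omega$ and multiply entrywise by $A$.
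\end{proof}

The first two terms are a masked form of the correction of Jankov\'a and van de Geer (2015). We estimate the last term as well, because masking can enlarge a spectral norm by a factor of order $\sqrt{s_0}$.

\medskip\noindent\textit{Step 4: correction.} Put $K=\tilde\Omega$. From Part 3, form $W_k=A\circ(KZ_kZ_k^\top K)$ and the robust mean of Minsker (2018),
\[
\hat\Gamma=\frac1{n_0\vartheta}\sum_k\varphi(\vartheta W_k),\qquad \varphi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2),\qquad \vartheta^2=\frac{\log(p/\beta)}{n_0s_0}.
\]
In each block of Part 4, compute $Y$ by Step 2, let $S$ be the average of $ZZ^\top$ over $m$ further observations of the block, and form
\[
Y^*=A\circ\{(K-Y)(SK-I)\}.
\]
Let $\hat\Theta$ be the aggregate of these $2T$ matrices at scale $\delta^*=C_1\Lambda s_0/m$, where $C_1$ is fixed in the proof of Theorem \ref{sharp}. The \emph{final estimator} $\check\Omega$ is a positive semidefinite element of $\cS$ closest to $2K-\hat\Gamma+\hat\Theta$ in spectral norm. The whole procedure consists of polynomially many matrix operations and two semidefinite programs.

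\section{Main results}

We use the following conditions.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[C_0,C_0^{-1}]$ for a constant $C_0>0$.
\item[(C2)] $\E\{u^\top(X-\mu)\}^4\le\kappa(u^\top\Sigma u)^2$ for every $u$ with at most $s_0^2$ nonzero entries.
\end{itemize}

\noindent\textit{Remark 1.} Condition (C1) is the eigenvalue condition of Le and Zhong (2021). Condition (C2) replaces normality, and no bound on the matrix $L_1$ norm of $\Sigma$ or $\Omega$ is imposed. Since $(\kappa+3)/2\le\kappa$, the vectors $Z_k$ also satisfy (C2). By the Cauchy--Schwarz inequality, if $S$ is the average of $ZZ^\top$ over $k$ observations and $u,v$ are $s_0^2$-sparse, then
\begin{equation}\label{bilinear}
\E\{u^\top(S-\Sigma)v\}^2\le\frac\kappa k\,(u^\top\Sigma u)(v^\top\Sigma v).
\end{equation}

Write $\ell=\log(p/\alpha)$. The first theorem places no restriction on the eigenvalues.

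\begin{theorem}\label{pilot}
There is a constant $C$, depending only on $\kappa$, with the following property. On every graph, if (C2) holds and $n\ge C\Lambda^2s_0\log(es_0)\,\ell$, then with probability at least $1-\alpha$,
\[
\|\tilde\Omega-\Omega\|\le C\|\Omega\|\,\Lambda^2\sqrt{s_0\ell/n}.
\]
\end{theorem}

\begin{proof}
The assumption on $n$ gives $m\asymp n/(\Lambda^2\ell)$ and the sample size conditions of Lemmas \ref{precond} and \ref{column} in the Appendix. By Lemma \ref{precond}, with probability at least $1-3\beta$ we have $\Sigma_i\preceq V_i\preceq12\Sigma_i$ for all $i$. Condition on such an outcome of Part 1. Then $\|V_i^{-1}\|\le\|\Sigma_i^{-1}\|\le12\|V_i^{-1}\|$. Lemma \ref{column}, \eqref{local} and \eqref{overlap} show that each matrix $Y$ from Part 2 satisfies
\[
\E\|(Y-\Omega)v\|^2=\sum_i\E\{v^\top(\tilde w_i-w_i)\}^2\le\frac{2500\kappa s_0}m\max_i\|\Sigma_i^{-1}\|^2\|v\|^2\le\delta^2\|v\|^2 .
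\]
These matrices are conditionally independent. By Lemma \ref{aggregate}, their aggregate is within $90\Lambda\delta$ of $\Omega$ with probability at least $1-5\beta$. Projection onto a set containing $\Omega$ at most doubles the error. Finally, $\delta\le600\|\Omega\|\sqrt{\kappa s_0/m}$.
\end{proof}

Under (C1), Step 4 removes the iterated logarithms from the rate.

\begin{theorem}\label{sharp}
There are constants $C_1$ and $C$, depending only on $\kappa$ and $C_0$, with the following property. On every graph, if (C1) and (C2) hold and $n\ge C\{\Lambda^2\log(es_0)+\Lambda^8\}s_0\ell$, then with probability at least $1-\alpha$,
\[
\|\check\Omega-\Omega\|\le C\sqrt{s_0\ell/n}.
\]
\end{theorem}

\begin{proof}
Condition on Parts 1 and 2, on the event of probability at least $1-8\beta$ found in the previous proof. There $D=K-\Omega$ satisfies $\|D\|\le C\Lambda\sqrt{s_0/m}\le1$, so $\|K\|\le C$. For a unit vector $v$, put $v_{(i)}=B_iB_i^\top v$. The vectors $Ke_i$ and $Kv_{(i)}$ are $s_0^2$-sparse. By (C2) and \eqref{overlap},
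\[
\E\|W_kv\|^2=\sum_i\E\{(e_i^\top KZ_k)^2(v_{(i)}^\top KZ_k)^2\}\le C\sum_i\|v_{(i)}\|^2\le Cs_0 .
\]
Theorem 3.1 of Minsker (2018) states that, for independent and identically distributed symmetric $p\times p$ matrices $W_k$ with $\|\E W_k^2\|\le\sigma^2$,
\[
P(\|\hat\Gamma-\E W_k\|\ge x)\le2p\exp(-n_0\vartheta x+n_0\vartheta^2\sigma^2/2).
\]
Hence $\|\hat\Gamma-A\circ(K\Sigma K)\|\le C\sqrt{s_0\ell/n}$ with probability at least $1-2\beta$.

Now let $\Theta=A\circ(D\Sigma D)$, which is symmetric. Since $\Sigma K-I=\Sigma D$, the $i$th coordinate of $(Y^*-\Theta)v$ equals
\[
(Ke_i-\tilde w_i)^\top(S-\Sigma)Kv_{(i)}-(\tilde w_i-w_i)^\top\Sigma Dv_{(i)} .
\]
Lemma \ref{column} gives $\E\|Ke_i-\tilde w_i\|^2\le2\|D\|^2+Cs_0/m$. Apply \eqref{bilinear} to the first term, conditionally on $\tilde w_i$, and apply Lemma \ref{column} to the second. The coordinate then has second moment at most $C(\|D\|^2+s_0/m)\|v_{(i)}\|^2/m$. Summing over $i$, we obtain
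\[
\E\|(Y^*-\Theta)v\|^2\le(C_1\Lambda s_0/m)^2
\]
for a suitable $C_1$. By Lemma \ref{aggregate}, with probability at least $1-5\beta$,
\[
\|\hat\Theta-\Theta\|\le90\Lambda\delta^*\le C\Lambda^4s_0\ell/n\le C\sqrt{s_0\ell/n}.
\]
The theorem follows from Lemma \ref{identity}, since the total failure probability is at most $15\beta=\alpha$.
\end{proof}

The next theorem shows that this rate cannot be improved. Its proof, and that of Theorem \ref{global}, are in the Appendix.

\begin{theorem}\label{lower}
There are absolute constants $c,p_*>0$ such that the following holds for $s_0\ge2$ and $p\ge\max(s_0^3,p_*)$. There is a graph such that, for all $n\ge s_0\log p$ and every estimator $\hat\Omega$,
\[
\sup P\big(\|\hat\Omega-\Omega\|\ge c\sqrt{s_0\log p/n}\big)\ge1/2 .
\]
The supremum is over distributions with $\Omega\in\cS$ that satisfy (C1) with $C_0=1/2$ and (C2) with $\kappa=4$.
\end{theorem}

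Theorems \ref{sharp} and \ref{lower} identify the minimax rate on the least favorable graph as $\sqrt{s_0\log p/n}$, in the range where both apply. The distributions used for Theorem \ref{lower} have heavy tails in some dense directions. One might therefore hope to recover the additive rate $\sqrt{(s_0+\log p)/n}$ by imposing (C2) in every direction. This is not possible either.

\begin{theorem}\label{global}
There is an absolute constant $c>0$ such that the following holds for $s_0\ge65$ and $p\ge2s_0$. There is a graph such that, for all $n\ge s_0^4$ and every estimator $\hat\Omega$,
\[
\sup P\Big(\|\hat\Omega-\Omega\|\ge c\sqrt{\frac{s_0}n}\,\min\Big\{s_0,\frac{\log p}{\log s_0}\Big\}^{1/4}\Big)\ge1/2 .
\]
The supremum is over distributions with $\Omega\in\cS$ that satisfy (C1) with $C_0=1/2$ and the inequality in (C2) for all $u\in\mathbb R^p$, with $\kappa=30$.
\end{theorem}

For $p=s_0^{s_0}$ this lower bound is of order $s_0^{3/4}/\sqrt n$, whereas the additive rate is of order $\sqrt{s_0\log s_0/n}$.

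\medskip\noindent\textit{Remark 2.} Both lower bounds are caused by non-normality. To see this, fix a Gaussian distribution and let $n\to\infty$. The plug-in error, multiplied by $\sqrt n$, converges to a centered Gaussian matrix $G$ supported on the graph. Given $M$, let $\tilde M$ have columns $B_i\Sigma_i^{-1}B_i^\top Me_i$. The delta method gives
\[
\mathrm{Var}\{\tr(M^\top G)\}\le2\|\Sigma^{1/2}\tilde M\Omega^{1/2}\|_F^2\le2\|\Omega\|^2\|A\circ M\|_F^2 .
\]
So the covariance of $G$ is dominated by that of a matrix with independent $N(0,2\|\Omega\|^2)$ entries on the graph. By Jensen's inequality, $\E\|G\|$ is at most the expected norm of that matrix, which is $O(\|\Omega\|\sqrt{s_0+\log p})$ by Bandeira and van Handel (2016).

\section{Comparison with existing estimators}

We compare the estimators analytically. The next theorem shows that the plug-in estimator and the constrained Gaussian maximum likelihood estimator do not satisfy the bounds of Theorems \ref{pilot} and \ref{sharp}. The data in the examples are bounded and the loss appears in the limiting variance. It is therefore not an effect of outliers or of finite-sample bias.

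\begin{theorem}\label{failure}
Let $\hat\Omega$ be the plug-in estimator or the Gaussian maximum likelihood estimator over $\cS$. In each of the two cases below, there are graphs with arbitrarily large $s_0$ and $p\le s_0^2$, and bounded distributions with $\Omega\in\cS$, such that (C2) holds for all $u\in\mathbb R^p$ with $\kappa=81$ and
\[
\liminf_{n\to\infty}P\big(\|\hat\Omega-\Omega\|\ge c\,s_0^{\nu}/\sqrt n\big)\ge1/12
\]
for an absolute constant $c>0$.
\begin{itemize}
\item[(a)] $\nu=1$ and $\|\Omega\|=1$.
\item[(b)] $\nu=3/4$ and (C1) holds with $C_0=1/3$.
\end{itemize}
\end{theorem}

\begin{proof}
In both examples $X=(a,b)$ is centered, $a=(a_i)_{i\in\mathcal I}$, and $\Sigma=I\oplus\Sigma_b$. Node $a_i$ is adjacent only to a set $J_i$ of coordinates of $b$. Every coordinate of $X$ will be a polynomial of degree at most two in independent random signs. Such polynomials satisfy $\E g^4\le81(\E g^2)^2$ (Bonami, 1970), which gives (C2).

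Both estimators are smooth functions of the sample covariance matrix $S$ near $\Sigma$. For the likelihood estimator this follows from the implicit function theorem, applied to $A\circ\hat\Omega^{-1}=A\circ S$. Let $\dot\Omega$ be the derivative at $\Sigma$ in a direction $\Delta$. For the plug-in estimator, $w_i=e_i$ gives
\[
\dot\Omega_{J_i,i}=-\Sigma_{J_i}^{-1}\Delta_{J_i,i}\qquad(i\in\mathcal I),
\]
where $\Sigma_{J_i}$ is the covariance matrix of $b_{J_i}$. The likelihood estimator obeys the same formula, because $\Delta_{J_i,i}=-(\Sigma\dot\Omega\Sigma)_{J_i,i}=-\Sigma_{J_i}\dot\Omega_{J_i,i}$.

Let $v=|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}e_i$. The $b$-coordinates of $\sqrt n(\hat\Omega-\Omega)v$ converge to a centered Gaussian vector with the same covariance as the centered vector $U$ given by
\[
U_j=|\mathcal I|^{-1/2}\sum_{i:\,j\in J_i}a_i\,(\Sigma_{J_i}^{-1}b_{J_i})_j .
\]
By the Paley--Zygmund inequality, the squared norm of this Gaussian vector exceeds $\E\|U\|^2/2$ with probability at least $1/12$. It remains to arrange that $\E\|U\|^2\ge cs_0^{2\nu}$.

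(a) Let $a_i,\xi_j,\eta_j,\varepsilon_j$, for $1\le i,j\le k$, be independent signs. Put
\[
b_{0j}=\eta_j+\varepsilon_j,\qquad b_{ij}=\eta_j+a_i\xi_j .
\]
Then $\Sigma_b$ is block diagonal, with one block $I+\mathbf 1\mathbf 1^\top$ for each $j$, and $\|\Omega\|=1$. Make each set $\{b_{0j},\dots,b_{kj}\}$ a clique, and take $J_i=\{b_{0j},b_{ij}:1\le j\le k\}$. Thus $s_0=2k+1$ and $p=k(k+2)$. We have
\[
U_{0j}=k^{-1/2}\sum_ia_i(2b_{0j}-b_{ij})/3,\qquad \E(U_{0j}\xi_j)=-\sqrt k/3 .
\]
Hence $\E\|U\|^2\ge k^2/9$.

(b) Let $k=2^r\ge4$ and $\mathbb V=\mathbb F_2^r\times\mathbb F_2^r$. For $i=(i_1,i_2)\in\mathbb V$, define the real Pauli matrix $O_i$ by $O_ie_x=(-1)^{i_1\cdot x}e_{x+i_2}$, $x\in\mathbb F_2^r$. Then $O_iO_j=(-1)^{i_1\cdot j_2}O_{i+j}$ and $\tr(O_iO_j^\top)=k\,1\{i=j\}$. For independent sign vectors $\xi,\eta,\eta'\in\mathbb R^k$, put
\[
a_i=\xi^\top O_i\eta/\sqrt k,\qquad \zeta_j=\eta^\top O_j\eta'/\sqrt k,\qquad y_l=\xi^\top O_l\eta'/\sqrt k .
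\]
These variables are centered and orthonormal, and
\begin{equation}\label{triple}
\E(a_i\zeta_jy_l)=k^{-3/2}\tr(O_iO_jO_l^\top)=k^{-1/2}(-1)^{i_1\cdot j_2}\,1\{l=i+j\}.
\end{equation}
Let $b=(g,h)$, where $g_x=k^{-1}\sum_l(-1)^{x\cdot l}y_l$ and $h_j=y_j+\varepsilon_j$ for $x,j\in\mathbb V$, with further independent signs $\varepsilon_j$. The map $y\mapsto g$ is orthogonal, so $\Sigma_b$ has eigenvalues $(3\pm\sqrt5)/2$. Make $b$ a clique, and take
\[
\mathcal I=\{i:i_1\cdot i_2=1\},\qquad J_i=\{g_x:x\cdot i=0\}\cup\{h_j:i_1\cdot j_2=0\}.
\]
Then $2k^2\le s_0\le p\le3k^2$.

The residual of $h_j$ after linear regression on the $g$-coordinates in $J_i$ is $\varepsilon_j+(y_j-y_{i+j})/2$. If $h_j\in J_i$, then $h_{i+j}\notin J_i$. So these residuals are uncorrelated, each with variance $3/2$, and block inversion gives
\[
(\Sigma_{J_i}^{-1}b_{J_i})_{h_j}=(2\varepsilon_j+y_j-y_{i+j})/3 .
\]
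By \eqref{triple}, the product of this variable with $a_i\zeta_j$ has mean $-1/(3\sqrt k)$. Each $h_j$ belongs to at least $(k/2-1)k/2\ge k^2/8$ of the sets $J_i$, and $|\mathcal I|\le k^2$. Therefore $|\E(U_{h_j}\zeta_j)|\ge\sqrt k/24$ for all $j$, and $\E\|U\|^2\ge k^3/576$.
\end{proof}

\section{Conclusion}

A known graph allows the precision matrix to be estimated in spectral norm from a sample nearly linear in the maximal degree, with no likelihood and with only four moments. Under (C1) and (C2), the minimax rate on the least favorable graph is $\sqrt{s_0\log p/n}$. This improves the rate for an unknown graph by a factor $\sqrt{s_0}$, and the two standard estimators do not attain it.

Three matters remain open. If the kurtosis is bounded in all directions, Theorems \ref{sharp} and \ref{global} leave the power of $\log p$ between $1/4$ and $1/2$. We do not know whether the iterated logarithms in Theorem \ref{pilot} can be removed without (C1). Finally, our numerical constants were chosen to shorten the proofs, and a practical version of the procedure would need much smaller ones.

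\appendix
\section*{Appendix}

The first lemma is a matrix Chernoff bound, proved by the method of Tropp (2011). We write $\E_{t-1}$ for conditional expectation given the past.

\begin{lemma}\label{chernoff}
Let $0\preceq M_t\preceq I$ be a finite adapted sequence of $d\times d$ matrices, let $\bar M_t=\E_{t-1}M_t$, and let $b>0$. Each of the inequalities
\[
\sum_tM_t\preceq2\sum_t\bar M_t+bI,\qquad \sum_t\bar M_t\preceq2\sum_tM_t+2bI
\]
holds with probability at least $1-de^{-b}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\log\E_{t-1}e^{M_t}\preceq2\bar M_t$ and $\log\E_{t-1}e^{-M_t}\preceq-\bar M_t/2$. Lieb's concavity theorem gives $\E\,\tr\exp(H+M)\le\tr\exp(H+\log\E e^M)$ for fixed symmetric $H$. So $\tr\exp\sum_{r\le t}(M_r-2\bar M_r)$ and $\tr\exp\sum_{r\le t}(\bar M_r/2-M_r)$ are supermartingales starting at $d$. Apply Markov's inequality.
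\end{proof}

\begin{lemma}\label{precond}
Assume (C2) and $n_0\ge24\kappa s_0\log(p^2/\beta)$. With probability at least $1-3\beta$, we have $\Sigma_i\preceq V_i\preceq12\Sigma_i$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$ and write $\Phi=\Phi_i$. Step 1 is equivariant under invertible linear maps, so we may take $\Sigma_i=I$. The map $\Phi$ is monotone in the semidefinite order, and $\Phi(xV)\preceq x\Phi(V)$ for $x\ge1$. For fixed $x>0$, the terms averaged in $\Phi(xI)$ are independent, with norm at most $4\kappa s_0x$ and mean at most $I$. Since $1-\min(1,1/y)\le y/4$, every unit vector $u$ satisfies
\[
u^\top\{I-\E\Phi(I/4)\}u\le\E\{(u^\top z)^2\|z\|^2\}/(4\kappa s_0)\le1/4 .
\]
Let $V^{(0)}$ be the starting matrix. Apply Lemma \ref{chernoff} with $b=\log(p^2/\beta)$, and apply Markov's inequality to $\tr V^{(0)}$. With probability at least $1-3\beta/p$,
\[
\Phi(I/4)\succeq I/4,\qquad \Phi(6I)\preceq3I,\qquad V^{(0)}\preceq(p^2/\beta)I .
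\]
On this event $V^{(0)}\succeq\Phi(I/4)\succeq I/4$, so all iterates are at least $I/4$. If $V\preceq xI$ with $x\ge6$, then $\Phi(V)\preceq(x/6)\Phi(6I)\preceq(x/2)I$. Starting from $x=3\cdot2^{\lceil\log_2(p^2/\beta)\rceil}$, we find that the last iterate is at most $3I$. A union bound over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{column}
Assume (C2) and $m\ge s_0\log(es_0)$. Let $V_i$ be fixed, with $\Sigma_i\preceq V_i\preceq12\Sigma_i$. Then Step 2 uses at most $8100\kappa m$ observations, and for every $v\in\mathbb R^p$,
\[
\E\{v^\top(\tilde w_i-w_i)\}^2\le\frac{2500\kappa}m\,\omega_{ii}\;v^\top B_i\Sigma_i^{-1}B_i^\top v .
\]
\end{lemma}

\begin{proof}
We have $\log(em)=\log(m/s_0)+\log(es_0)\le2m/s_0$, so $R\le14m/s_0$. Therefore $\sum_km_k\le R(576\kappa s_0+1)+12m\le8100\kappa m$.

Put $y_k=\Sigma_i^{1/2}x^{(k)}$ and $y=\Sigma_i^{1/2}w_{i1}$, so that $\|y\|^2=\omega_{ii}$. Let
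\[
P=\Sigma_i^{1/2}V_i^{-1}\Sigma_i^{1/2},\qquad \Delta_k=\Sigma_i^{-1/2}B_i^\top S^{(k)}B_i\Sigma_i^{-1/2}-I .
\]
Then $I/12\preceq P\preceq I$, and
\begin{equation}\label{recursion}
y_k-y=(I-P)(y_{k-1}-y)-P\Delta_ky_{k-1}.
\end{equation}
The matrix $\Delta_k$ is independent of $y_{k-1}$. By \eqref{bilinear},
\[
\E(u^\top\Delta_ky_{k-1})^2\le(\kappa/m_k)\|u\|^2\,\E\|y_{k-1}\|^2 .
\]
Summing over a basis gives $\E\|\Delta_ky_{k-1}\|^2\le24^{-2}\E\|y_{k-1}\|^2$. Thus $d_k=(\E\|y_k-y\|^2)^{1/2}$ satisfies $d_0=\|y\|$ and $d_k\le\frac{11}{12}d_{k-1}+\frac1{24}(\|y\|+d_{k-1})$. By induction $d_k\le\|y\|$, and so $\E\|y_k\|^2\le4\|y\|^2$.

Now unroll \eqref{recursion} and use Minkowski's inequality:
\[
[\E\{u^\top(y_R-y)\}^2]^{1/2}\le\|u\|\|y\|\Big\{\Big(\frac{11}{12}\Big)^R+2\sum_{k=1}^R\Big(\frac{11}{12}\Big)^{R-k}\sqrt{\frac\kappa{m_k}}\Big\}\le50\|u\|\|y\|\sqrt{\frac\kappa m}.
\]
The last step uses $(11/12)^R\le m^{-1/2}$ and $\sum_{j\ge0}(11/12)^{j/2}\le24$. Take $u=\Sigma_i^{-1/2}B_i^\top v$.
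\end{proof}

For a random matrix $M$, define the norm $[M]=\sup_{\|v\|=1}(\E\|Mv\|^2)^{1/2}$. It equals $\|M\|$ when $M$ is deterministic. Part (iii) of the next lemma is the dyadic bound for triangular truncation, which goes back to Kwapie\'n and Pe{\l}czy\'nski (1970).

\begin{lemma}\label{triangle}
For fixed $\rho$, the map $\cU=\cU_\rho$ has the following properties.
\begin{itemize}
\item[(i)] $\cU(M)+\cU(M)^\top=M$ if $M$ is symmetric.
\item[(ii)] $\E\,\tr\{\rho\,\cU(M)\cU(M)^\top\}\le3[M]^2$.
\item[(iii)] $[\cU(M)]\le\Lambda[M]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\sum_jP_j=I$. For (ii), let $\tilde\rho=\sum_j2^{-j}P_j$. Then $\rho\preceq\tilde\rho$ and $\tr\tilde\rho\le2+p2^{-L}\le3$. Moreover,
\[
\tr\{\tilde\rho\,\cU(M)\cU(M)^\top\}\le\sum_{k\ge j}2^{-k}\|P_kMP_j\|_F^2\le\sum_{k,j}2^{-j}\|P_kMP_j\|_F^2=\tr(\tilde\rho M^\top M).
\]
Taking expectations gives (ii).

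For (iii), let $(\Pi_r)$ and $(\Pi_r')$ be two families of mutually orthogonal projections. The matrix $\sum_r\Pi_rM\Pi_r'$ is the average of $(\sum_r\epsilon_r\Pi_r)M(\sum_r\epsilon_r\Pi_r')$ over all signs $\epsilon_r$. Its $[\cdot]$-norm is therefore at most $[M]$. The block diagonal part of $M$ has this form. Group the pairs $k>j$ by the highest binary digit at which $k$ and $j$ differ. Each group also has this form, with $r$ the common string of higher digits. There are $\lceil\log_2(L+1)\rceil$ groups.
\end{proof}

\begin{lemma}\label{aggregate}
Let $\Theta$ be a symmetric $p\times p$ matrix. Let $Y_1,Y_1',\dots,Y_T,Y_T'$ be independent, each satisfying $[Y-\Theta]\le\delta$. Then the output of Step 3 satisfies $\|K_J-\Theta\|\le90\Lambda\delta$ with probability at least $1-5\beta$.
\end{lemma}

\begin{proof}
Let $\gamma=\Lambda\delta/\tau=1/(480\Lambda)$, so that $\log(p/\beta)\le\gamma^2T$. Write $\avg$ for the average over $t$, and put $F_t=\cU_t(Y_t-\Theta)$ and $F_t'=\cU_t(Y_t'-\Theta)$. The map $\cU_t$ depends only on the first $t-1$ pairs. We first show that, with probability at least $1-4\beta$,
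\begin{equation}\label{good}
\avg\psi(F_t)\preceq\epsilon^2I\quad\text{and}\quad\avg\psi(F_t^\top)\preceq\epsilon^2I,\qquad\text{where }\epsilon=15\gamma=\frac1{32\Lambda}.
\end{equation}
Note that $0\preceq\psi(M)\preceq I$ and $\psi(M)\preceq MM^\top/\tau^2$. Lemma \ref{triangle}(iii) gives $\E_{t-1}\psi(F_t^\top)\preceq\gamma^2I$. By Lemma \ref{chernoff}, the second inequality in \eqref{good} holds with probability at least $1-\beta$.

For the first inequality, Lemma \ref{triangle}(ii) gives $\E_{t-1}\tr(\rho_tQ_t)\le12\delta^2/\tau^2\le12\gamma^2$. By the Golden--Thompson inequality and $e^{Q_t}\preceq I+2Q_t$,
\[
\tr\exp\sum_{r\le t}Q_r\le\{1+2\tr(\rho_tQ_t)\}\;\tr\exp\sum_{r<t}Q_r .
\]
Hence $\E\,\tr\exp\sum_tQ_t\le pe^{24\gamma^2T}$, and $\avg Q_t\preceq25\gamma^2I$ with probability at least $1-\beta$. Lemma \ref{chernoff} then gives $\avg\E_{t-1}Q_t\preceq52\gamma^2I$ with probability at least $1-2\beta$.

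To pass from $Q_t=\psi(F_t-F_t')$ to $\psi(F_t)$, write $\psi(M)=M(M^\top M+\tau^2I)^{-1}M^\top$. This gives
\[
\{u^\top\psi(M)u\}^{1/2}=\max\{u^\top Mv:\ \|Mv\|^2+\tau^2\|v\|^2\le1\}.
\]
Fix a unit vector $u$, and let $v$ be a maximizer for $M=F_t$, chosen as a function of $F_t$. Then
\[
u^\top F_tv=u^\top(F_t-F_t')v+u^\top F_t'v\le(u^\top Q_tu)^{1/2}(1+\|F_t'v\|)+\|F_t'v\|\le(u^\top Q_tu)^{1/2}+2\|F_t'v\| .
\]
Given the past, $v$ is independent of $F_t'$, and $\|v\|\le1/\tau$. So $\E_{t-1}\|F_t'v\|^2\le\gamma^2$ by Lemma \ref{triangle}(iii). Squaring and taking expectations, we get
\[
\E_{t-1}\psi(F_t)\preceq2\E_{t-1}Q_t+8\gamma^2I .
\]
One more use of Lemma \ref{chernoff} gives $\avg\psi(F_t)\preceq\{2(104+8)+1\}\gamma^2I=\epsilon^2I$. This proves \eqref{good}.

Markov's inequality gives $\|K_0-\Theta\|\le\|Y_1-\Theta\|_F\le\delta\sqrt{p/\beta}\le r_0$ with probability at least $1-\beta$. The rest of the proof is deterministic. Assume \eqref{good} and $\|K_j-\Theta\|\le r$, where $r=r_j$ and $j<J$, so that $r\ge180\Lambda\delta$. We show that $\|K_{j+1}-\Theta\|\le r/2$.

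Let $s=32\Lambda^2r=\Lambda r/\epsilon$, and note that $s\ge\tau$. Put $H_t=\cU_t(K_j-\Theta)$, so that $\|H_t\|\le\Lambda r$. By Lemma \ref{triangle}(i),
\[
K_{j+1}-\Theta=M+M^\top,\qquad M=\avg\{\chi_s(F_t-H_t)+H_t\}.
\]
The dilation of a matrix $F$ is $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$, and it has the same norm as $F$. Let $\cF_t$ and $\cH_t$ be the dilations of $F_t$ and $H_t$. Define
\[
g(x)=\frac{s^2x}{x^2+s^2}=s^2\,\mathrm{Re}\,\frac1{x+\mathrm is},\qquad q(x)=\frac{x^2}{x^2+\tau^2}.
\]
The dilation of $M$ is $\avg\{g(\cF_t-\cH_t)+\cH_t\}$, and \eqref{good} says that $\avg q(\cF_t)\preceq\epsilon^2I$.

Let $R_t=(\cF_t+\mathrm isI)^{-1}$ and $N_t=\cF_tR_t=I-\mathrm isR_t$. The resolvent identity gives
\[
s^2(\cF_t-\cH_t+\mathrm isI)^{-1}=s^2R_t+s^2R_t\cH_tR_t+s^2(R_t\cH_t)^2(\cF_t-\cH_t+\mathrm isI)^{-1}.
\]
The last term has norm at most $\Lambda^2r^2/s=\epsilon\Lambda r$. The middle term equals
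\[
-\cH_t+N_t\cH_t+(I-N_t)\cH_tN_t .
\]
Here $\|I-N_t\|\le1$, and $N_tN_t^*=N_t^*N_t\preceq q(\cF_t)$ because $s\ge\tau$. By the Cauchy--Schwarz inequality, $\avg N_t\cH_t$ and $\avg(I-N_t)\cH_tN_t$ each have norm at most $\epsilon\Lambda r$. Taking real parts, we obtain
\[
\|M\|\le\|\avg g(\cF_t)\|+3\epsilon\Lambda r .
\]
If $|x|\le\tau$, then $|g(x)|\le|x|\le\epsilon\tau/2+x^2/(2\epsilon\tau)\le\epsilon\tau/2+(\tau/\epsilon)q(x)$. If $|x|>\tau$, then $|g(x)|\le s/2\le sq(x)$. Hence
\[
\|\avg g(\cF_t)\|\le\epsilon\tau/2+(\tau/\epsilon+s)\epsilon^2=3\epsilon\tau/2+\epsilon\Lambda r .
\]
Altogether, $\|K_{j+1}-\Theta\|\le3\epsilon\tau+8\epsilon\Lambda r=45\Lambda\delta+r/4\le r/2$. Induction gives $\|K_J-\Theta\|\le r_J=90\Lambda\delta$.
\end{proof}

The lower bounds use two standard facts (Tsybakov, 2009, Chapter 2). The first is Fano's inequality: if each of $M$ laws has Kullback--Leibler divergence at most $b$ from a common law, then every test among them errs with probability at least $1-(b+\log2)/\log M$ under one of them. The second is the Varshamov--Gilbert bound: for $N\ge8$, the cube $\{\pm1\}^N$ contains at least $2^{N/8}$ points at mutual Hamming distance at least $N/8$. We also hide perturbations in rare events, as is usual in lower bounds under moment conditions (Devroye et al., 2016).

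\begin{proof}[Proof of Theorem \ref{lower}]
Let $d=s_0-1$. Choose $h=d2^k$, with $k\ge0$ an integer, so that $s_0^{5/2}\le h\le2s_0^{5/2}$. There is a $d$-regular bipartite graph with $h$ nodes on each side whose eigenvalues, apart from one pair $\pm d$, lie in $[-2\sqrt d,2\sqrt d]$. For $d\ge3$ it is obtained from the complete bipartite graph by the 2-lifts of Marcus, Spielman and Srivastava (2015). For $d\le2$ any $d$-regular bipartite graph will do.

Let $H$ be its adjacency matrix, with zero diagonal. Let $\Pi$ be the projection onto the span of the indicator vectors of the two sides. Then $|H|\preceq2\sqrt dI+d\,\Pi$. Every $s_0^2$-sparse unit vector $u$ has $u^\top\Pi u\le s_0^2/h\le d^{-1/2}$, so
\[
u^\top|H|u\le3\sqrt d,\qquad\text{whereas}\qquad\|H\|=d .
\]
Set $\pi=\log p/(100n)\le1/(100s_0)$, $t=\sqrt{\pi/d}/30$ and $G=(I-tH)^{-1}-I$. Since $\|tH\|\le1/300$, we have $|G|\preceq2t|H|$. Hence $u^\top|G|u\le\sqrt\pi/5$ for the same vectors $u$. Define
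\[
Q_0=N\Big(0,\frac{I-|G|}{1-\pi}\Big),\qquad Q_\pm=N\Big(0,\frac{|G|\pm G}\pi\Big),
\]
\[
P_0=(1-\pi)Q_0+\tfrac\pi2(Q_++Q_-),\qquad P_1=(1-\pi)Q_0+\pi Q_+ .
\]
The precision matrices of $P_0$ and $P_1$ are $I$ and $I-tH$. Under either law, $u^\top X$ has variance at least $0.99$ and fourth moment at most $3/(1-\pi)+12/25\le3.5$. So (C1) and (C2) hold with the stated constants. Comparing the mixture weights gives $\mathrm{KL}(P_1\|P_0)\le\pi\log2$.

Take $M=\lfloor p/(2h)\rfloor\ge\lfloor p^{1/6}/4\rfloor$ disjoint copies of the graph, and leave the other nodes isolated. Under hypothesis $j$, copy $j$ has law $P_1$, the other copies have law $P_0$, and the isolated coordinates are standard normal, all independently. A sum of independent centered variables with kurtosis at most $4$ has kurtosis at most $4$, so (C2) is preserved.

For a sample of size $n$, each hypothesis has divergence at most $n\pi=\log p/100$ from the law in which all copies follow $P_0$. For large $p$, Fano's inequality gives a testing error of at least $1/2$. The precision matrices of distinct hypotheses are at distance $td=\sqrt{d\log p/n}/300$. Applying the testing bound to the hypothesis nearest to $\hat\Omega$ proves the theorem.
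\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Let $q=s_0-1$, $l=\min\{q,\lfloor\log(p/2)/\log q\rfloor\}$, $N=ql$ and $\gamma=(2l)^{-1/2}$.

\textit{The graph.} The nodes are the words of length $l$ over the alphabet $\{1,\dots,q,*\}$ with at most one star. Words without a star are the points of a grid, and words with a star are its axis-parallel lines. Join each line to its $q$ points. All degrees are at most $q$, and there are $q^l+lq^{l-1}\le p$ nodes. Any remaining coordinates are isolated, independent and standard normal, and we ignore them.

For $\theta=(\theta_1,\dots,\theta_l)\in(\mathbb R^q)^l$, define $H(\theta)\in\cS$, with zero diagonal, by placing $\theta_{s,x_s}$ on the edge between a point $x$ and the line through $x$ in direction $s$. The restriction of $H(\theta)^2$ to the points is the sum over $s$ of $\theta_s\theta_s^\top$ acting on the $s$th factor of $(\mathbb R^q)^{\otimes l}$. These operators have a common top eigenvector. Since the graph is bipartite,
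\begin{equation}\label{isometry}
\|H(\theta)\|=\|\theta\| .
\end{equation}

\textit{A random covariance matrix.} For $\xi\in\{\pm1\}^q$, let
\[
C(\xi)=\begin{pmatrix}(1-\gamma)I+\gamma\xi\xi^\top&\sqrt\gamma\,\xi\\ \sqrt\gamma\,\xi^\top&1\end{pmatrix}\succeq0,
\]
where the last index is the star. For $\xi=(\xi_1,\dots,\xi_l)\in\{\pm1\}^N$, let $\Gamma(\xi)$ be the principal submatrix of $C(\xi_1)\otimes\dots\otimes C(\xi_l)$ indexed by the nodes. Each entry of $\Gamma(\xi)$ is a multiple of a product of distinct signs. The entries of degree zero form $I$, and those of degree one form $\sqrt\gamma H(\xi)$. We claim that, when $\xi$ has the uniform law $\mathbb U$,
\begin{equation}\label{fourth}
\E\{u^\top\Gamma(\xi)u\}^2\le3(1+2\gamma^2)^l\|u\|^4\le3e\|u\|^4\qquad\text{for all }u .
\end{equation}

To prove this, expand the square as a sum over four words. Each position contributes a factor $\E(C_{ab}C_{cd})\ge0$, where $a,b,c,d$ are the four letters at that position. So we may assume that $u$ has nonnegative entries. The factor depends on the number of stars among the four letters.
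\begin{itemize}
\item With no star, it is at most $\delta_{ab}\delta_{cd}+\gamma^2(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$, in Kronecker notation.
\item With one or three stars, it vanishes, because $C_{ab}C_{cd}$ is odd in $\xi$.
\item With two stars, it is at most the indicator that the other two letters agree.
\item With four stars, it equals one.
\end{itemize}
Write $u=(u_0,u_1,\dots,u_l)$, where $u_0$ is indexed by the points and $u_s$ by the lines in direction $s$. A quadruple $(u_{t_1},\dots,u_{t_4})$ contributes only if its four labels form two equal pairs. Its contribution is then bounded by a sum of full contractions of the four tensors, with nonnegative coefficients totaling at most $(1+2\gamma^2)^l$. In each contraction, every index is shared by two different tensors of the quadruple. Repeated use of $\|MM'\|_F\le\|M\|_F\|M'\|_F$ bounds it by $\prod_j\|u_{t_j}\|$. Summing over the labels and the three pairings gives \eqref{fourth}.

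\textit{The hypotheses.} Let $\epsilon=1/(10\sqrt n)$. Since $N^2\le s_0^4\le n$, we have $\epsilon N\le1/10$. For $\theta\in\{\pm1\}^N$, let $\mathbb U_\theta$ have density $1+\epsilon\theta^\top\xi$ with respect to $\mathbb U$. Under $\mathbb U_\theta$, the mean of $\Gamma(\xi)$ is $I+G_\theta$, where $G_\theta=\epsilon\sqrt\gamma H(\theta)$. By \eqref{isometry}, $\|G_\theta\|^4\le10^{-4}/n$.

Let $\pi=1/(10n)$. Draw $\xi\sim\mathbb U_\theta$ and an independent Bernoulli$(\pi)$ variable $\eta$. Given these, draw
\[
X\sim N\big(0,\ \Gamma(\xi)+\eta\,\pi^{-1}G_\theta^2(I-G_\theta)^{-1}\big).
\]
The covariance matrix of $X$ is $I+G_\theta+G_\theta^2(I-G_\theta)^{-1}=(I-G_\theta)^{-1}$. So $\Omega_\theta=I-G_\theta$ lies in $\cS$, and (C1) holds. For a unit vector $u$, the variance of $u^\top X$ is at least $0.99$. By \eqref{fourth} and Minkowski's inequality, its fourth moment is at most
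\[
3\big\{(1.1\cdot3e)^{1/2}+2\pi^{-1/2}\|G_\theta\|^2\big\}^2\le29 .
\]
Hence the kurtosis is at most $30$ in every direction.

With probability at least $0.9$, all $n$ observations have $\eta=0$. Conditionally on this event, the sample depends on $\theta$ only through $n$ draws from $\mathbb U_\theta$. The divergence of these draws from $\mathbb U^{\otimes n}$ is at most $n\chi^2(\mathbb U_\theta\|\mathbb U)=n\epsilon^2N=N/100$. Restrict $\theta$ to a Varshamov--Gilbert set. Since $N\ge64$, Fano's inequality gives a conditional testing error of at least $3/4$, and hence an unconditional error of at least $1/2$. By \eqref{isometry}, distinct hypotheses satisfy
\[
\|\Omega_\theta-\Omega_{\theta'}\|\ge\epsilon\sqrt{\gamma N/2}\ge c\,l^{1/4}\sqrt{q/n}.
\]
Since $l\ge c\min\{s_0,\log p/\log s_0\}$, the theorem follows.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

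Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. \textit{Proc. 39th ACM Symposium on Theory of Computing}.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Ann. Probab.} 44.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \textit{Ann. Inst. Fourier} 20.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \textit{Ann. Statist.} 44.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, J. and Sanz-Alonso, D. (2024). Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. \textit{Inf. Inference} 1.

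Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \textit{Ann. Statist.} 44.

Hastie, T., Tibshirani, R. and Friedman, J. (2009). \textit{The Elements of Statistical Learning}, 2nd ed. Springer.

Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \textit{Electron. J. Stat.} 9.

Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \textit{Studia Math.} 34.

Le, T.-M. and Zhong, P.-S. (2021). High-dimensional precision matrix estimation with a known graphical structure. arXiv preprint, July 2021.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. \textit{Probab. Theory Related Fields} 153.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. \textit{Ann. of Math.} 182.

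Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. \textit{Ann. Statist.} 4.

Meng, Z., Wei, D., Wiesel, A. and Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. \textit{IEEE Trans. Signal Process.} 62.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \textit{Ann. Statist.} 46.

Minsker, S. and Wei, X. (2020). Robust modifications of U-statistics and applications to covariance estimation problems. \textit{Bernoulli} 26.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \textit{Electron. Commun. Probab.} 16.

Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Wiesel, A. and Hero, A. O. (2012). Distributed covariance estimation in Gaussian graphical models. \textit{IEEE Trans. Signal Process.} 60.

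Zhou, S., R\"utimann, P., Xu, M. and B\"uhlmann, P. (2011). High-dimensional covariance estimation based on Gaussian graphical models. \textit{J. Mach. Learn. Res.} 12.
\par}

\end{document}
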